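\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Deterministic comparison-based parallel multiple selection: the time--round trade-off for every rank set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study deterministic comparison-based algorithms that select a set $K$ of $r$ ranks from $n=\Theta(p^2)$ keys in a congested clique of $p$ nodes. Nowicki solved this problem in $O(\log^*_{r+1}n)$ rounds and time $O(\frac np\log(r+1))$. Sequentially it takes time $\Theta(nH)$, where $H$ is one plus the entropy of the gaps of $K$, and $H$ can be much smaller than $\log r$.

We give an algorithm that is optimal for each rank set separately. If any algorithm of this class, even one designed for $K$, takes $R$ rounds and time $T$, then ours can be run in $O(R)$ rounds and time $O(T)$. In particular, $O(\log^*_{r+1}n)$ rounds suffice for time $O(\frac np H^{1-\varepsilon}\log^{\varepsilon}(r+1))$, for every fixed $0<\varepsilon<1$. The optimal time $O(nH/p)$ takes $\Theta(\log^*_{r+1}n+\log\log(r+1))$ rounds in the worst case over sets of at most $r$ ranks.
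\end{abstract}

\section{Introduction}
A parallel algorithm can often save synchronization by doing extra local work. For multiple selection we determine how much extra work is needed, up to constant factors in time and rounds. Throughout the paper, algorithms are deterministic and comparison-based, and they run on $p$ nodes holding $n=\Theta(p^2)$ keys.

\subsection{Complexity measures}
A round consists of local computation followed by communication. As in \cite{Now}, we count two resources:
\begin{itemize}
\item the number of rounds;
\item the time, which is the sum over all rounds of the largest number of operations performed by one node in that round.
\end{itemize}
Both are taken in the worst case over the keys, with the rank set fixed. Logarithms are binary by default. We write $\log^*_b n$ for the least $k$ such that $b\uparrow\uparrow k$, a tower of $k$ copies of $b$, is at least $n$.

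\subsection{About the problem and the results}
We are given a set $S$ of $n$ distinct keys and a nonempty set $K=\{k_1<\dots<k_r\}$ of ranks. The task is to report the key of each rank in $K$. Put $k_0=0$, $k_{r+1}=n$, $\Delta_i=k_{i+1}-k_i$ and
\[
H=H(K)=1+\sum_{i=0}^{r}\frac{\Delta_i}{n}\log\frac{n}{\Delta_i},
\]
where an empty gap contributes zero. Then $1\le H\le1+\log(r+1)$. The sequential complexity for $K$ is $\Theta(nH)$, so the best possible parallel time is of order $nH/p$. This can be far below $\frac np\log(r+1)$. For example, a block of $n/\log n$ consecutive ranks has $H=O(1)$.

In Section~\ref{s:cost} we define a number $C_t(K)$ by a short recurrence. We then prove the following.
\begin{itemize}
\item For all $K$ and $t$, time $O(C_t(K)/p)$ is achievable in $O(t+1)$ rounds (Theorem~\ref{t:upper}).
\item For all $K$ and $R$, every $R$-round algorithm needs time $\Omega(C_{R+2}(K)/p)$ (Theorem~\ref{t:lower}).
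\item For $\phi\ge2$, time $O(\phi nH/p)$ takes $\Theta(\log^*_{r+\phi}n+\log_\phi\log(r+1))$ rounds in the worst case over sets of at most $r$ ranks (Theorems~\ref{t:trade} and~\ref{t:tight}).
\end{itemize}
For some rank sets, therefore, the optimal time costs $\Theta(\log\log n)$ rounds. This is more than it costs for either selection or sorting.

\section{Previous and related results}
\subsection{Sequential and streaming models}
One rank can be selected in linear time \cite{BFPRT}. For several ranks we use the following result of Dobkin and Munro \cite{DM}; see also Kaligosi et al.~\cite{KMMS}.

\begin{proposition}\label{p:seq}
Given $K$ in sorted order, multiple selection takes $O(nH)$ sequential time. For every nonempty $K$ it requires $\Omega(nH)$ comparisons in the worst case.
\end{proposition}
The second statement combines their bound $nH-O(n)$ with the trivial bound $n-1$. Brodal and Wild \cite{BW} attain the corresponding entropy bound with a deterministic cache-oblivious algorithm.

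The closest earlier lower bound is due to Chan \cite{Chan}. He showed that a deterministic comparison-based multipass streaming algorithm with $s$ cells needs time $\Omega(n\log^*(n/s))$ to find the median. That result depends on small memory, whereas the nodes of a clique store the whole input and may redistribute it in every round.

\subsection{BSP and congested clique}
Saukas and Song \cite{SS} gave a deterministic coarse-grained selection algorithm with $O(\log p)$ rounds. Tiskin \cite{Tis} obtained $O(\log\log p)$ rounds and time $O(n/p)$ by regular sampling. With randomization, a constant number of rounds is enough for the median \cite{GS}.

Our starting point is the work of Nowicki \cite{Now}. He let the sample size grow exponentially from phase to phase, and obtained $O(\log^*_{r+1}n)$ rounds with time $O(\frac np\log(r+1))$. He also traded time for rounds by means of an inefficiency factor $\phi$. We keep the basic step of Tiskin and Nowicki, but choose a separate sample size for every interval of ranks, by dynamic programming over $K$.

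Several of our tools are known. Merging weighted samples goes back to Munro and Paterson \cite{MP}. The tags in our lower bound are a form of the binary tree adversary of \cite{BGLY,BCR}. Shifting a rank by placing elements at the two extremes is a usual device in lower bounds for the median, see \cite{BLP}. The masks that hide this shift act as one-time pads, and randomly shifted grids are familiar from \cite{Aro}.

\section{Congested clique model}
There are $p$ nodes, numbered $1,\dots,p$, and $n=\Theta(p^2)$ is sufficiently large.
\begin{itemize}
\item Each node starts with $O(n/p)$ keys and $O(1+r/p)$ ranks of $K$.
\item In each round, a node may send one message to each other node. A message contains $O(1)$ keys and $O(\log n)$ further bits.
\item Keys can only be stored, copied, sent and compared. A node can compare only keys that it \emph{holds}, that is, keys from its input and keys it has received.
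\item A comparison, an operation on $O(\log n)$-bit words, and sending or receiving a message each cost one unit of time. Unused links cost nothing.
\item For every $k\in K$, some node reports $k$ and the key of rank $k$ during the local computation of the last round.
\end{itemize}
In the lower bounds the algorithm may depend on $K$ arbitrarily.

\section{Refinement schedules}\label{s:cost}
All intervals of ranks are sets of consecutive integers. Let
\[
N=2^{\lceil\log n\rceil},\qquad L_j=N/2^j,\qquad g=\lfloor(\log n)/60\rfloor,\qquad \ell=6g .
\]
Thus $\ell=\Theta(\log n)$ and $2^\ell\le n^{1/10}$. A \emph{dyadic interval of depth} $j\le\ell$ is an interval $(aL_j,(a+1)L_j]$ with an integer $0\le a<2^j$. It is \emph{active} if it meets $K$. Let $w(j)$ be the total length of the active intervals of depth $j$. The function $w$ is nonincreasing, and $w(j)\le rL_j$.

\begin{lemma}\label{l:w}
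$\sum_{j=0}^{\ell}w(j)=O(nH)$.
\end{lemma}
\begin{proof}
Every point of an active interval of depth $j$ is at distance less than $L_j$ from $K$. Hence $w(j)\le2L_j+\sum_{i=1}^{r-1}\min(\Delta_i,2L_j)$. Summing over $j$ gives at most $4N+\sum_{i=1}^{r-1}\Delta_i(\log(2N/\Delta_i)+3)=O(nH)$. \qed
\end{proof}

Ranks close to $1$ or $n$ are easier than the others, so we start from intervals that shrink towards the two ends. Let $3I$ denote $I$ extended by $|I|$ on each side. A dyadic interval $I$ is \emph{eligible} if $3I\subseteq[1,n]$, or if it has depth $\ell$ and meets $[1,n]$. The maximal eligible intervals are the \emph{roots}. They are disjoint and cover $[1,n]$.

The parent of a root $I$ is not eligible, so
\begin{equation}\label{e:root}
I\subseteq(0,4|I|]\qquad\text{or}\qquad I\subseteq(n-4|I|,\,n+|I|].
\end{equation}
Hence there are at most nine roots of each depth, and
\begin{equation}\label{e:rootsum}
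\sum_{I\text{ root}}(\mathrm{depth}(I)+10)\,|I|=O(n).
\end{equation}

A \emph{schedule} starts from the active roots and treats each interval $I$ in one of two ways. It may \emph{finish} $I$ at cost $\ell|I|$, which stands for sorting it. Or it may \emph{refine} $I$ to a larger depth $j$ at cost $j|I|$, which replaces $I$ by its active subintervals of depth $j$. Let $C_t(I)$ be the least cost with at most $t$ nested refinements. Formally, $C_t(I)=0$ for inactive $I$. For active $I$ we have $C_0(I)=\ell|I|$ and
\begin{equation}\label{e:dp}
C_{t+1}(I)=\min\Bigg\{\ell|I|,\ \min_{\mathrm{depth}(I)<j\le\ell}\Bigg(j|I|+\sum_{\substack{J\subseteq I\\ \mathrm{depth}(J)=j}}C_t(J)\Bigg)\Bigg\}.
\end{equation}
Finally, put
\[
C_t(K)=n+\sum_{I\text{ root}}C_t(I).
\]
This number is $O(n\log n)$. It is nonincreasing in $t$ and constant for $t\ge\ell$.

\section{Multiple selection by scheduled sampling}
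We now execute a schedule in time proportional to its cost divided by $p$. Sending a message to every node already takes time $\Theta(n/p)$, which we cannot afford in every phase. We therefore begin with cheaper primitives.

\subsection{Redistribution of elements}
Split the nodes into at most $\lceil\sqrt p\rceil$ groups of at most $\lceil\sqrt p\rceil$ consecutive nodes, and give each group a leader. The leaders form one more group, whose leader is the \emph{coordinator}.

All members can exchange $q=O(2^\ell)=O(p^{1/5})$ words with their leaders in $O(1)$ rounds and time $O(q\sqrt p)$. To do so, relay the $b$-th word of the $a$-th member of each group through node $(a-1)q+b$. Broadcasts, sums and prefix sums of vectors of length $O(2^\ell)$ thus take $O(1)$ rounds and time $O(p^{3/4})$. This bound also lets the leaders sort what they receive. We call such costs \emph{overhead}. Over $O(\ell)$ phases they add up to $o(n/p)$.

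For larger amounts of data we use \emph{window routing}. Let items be numbered $0,\dots,M-1$. Suppose that the numbers of the items starting at any one node lie in an interval of length $cp$, for an integer constant $c$. Suppose the same for the items ending at any one node. Send item $z$ through node $1+(z\bmod p)$, making each of the two hops in round $\lfloor z/p\rfloor\bmod c$ of a block of $c$ rounds. No two items compete for a link, and each relay handles at most $\lceil M/p\rceil$ items.

\begin{lemma}\label{l:bal}
Let each node have $O(p)$ items, $M$ in all, with positive integer weights of size $O(\ell)$ and total $W$. In $O(1)$ rounds they can be redistributed so that each node has $O(1+M/p)$ items, of total weight $O(\ell+W/p)$. Apart from overhead, the time of a node is linear in $M/p$ plus its initial number of items.
\end{lemma}
\begin{proof}
Using prefix sums, number the items in the order of the nodes and compute the total weight $W_z$ of the items preceding item $z$. Assign item $z$ to node $1+\lfloor\frac p2(z/M+W_z/W)\rfloor$. Each node gets at most $2M/p+1$ consecutive items, of weight at most $2W/p+O(\ell)$. Window routing delivers them. \qed
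\end{proof}

\begin{lemma}\label{l:sort}
If each node has $O(p)$ items, $M$ in all, they can be sorted in $O(1)$ rounds and time $O(p+(M/p)\log n)$.
\end{lemma}
\begin{proof}
We use two known results. Lenzen's comparison-based algorithm sorts $q^2$ keys on a clique of $q$ nodes in $O(1)$ rounds and time $O(q\log q)$ \cite[Sections 4 and 5]{Len}.

Leighton's columnsort \cite{Lei} sorts an $a\times s$ matrix into column-major order if $s$ divides $a$ and $a\ge2(s-1)^2$. It sorts all columns four times, each time followed by a fixed permutation. The first permutation sends column-major position $z$ to column $z\bmod s$ and row $\lfloor z/s\rfloor$. The second is its inverse. The last two are a shift by half a column, with one extra column for padding, and its inverse.

Let $p'\in(p/2,p]$ be a power of two. Let $q$ be the least power of two with $q\ge\max(M/p',\,p'/\log n)$. Pad the input, and use window routing to place $q$ items on each of $p'$ nodes. If $q\ge p'$, pad to $q^2$ items and simulate Lenzen's algorithm on $q=O(p)$ virtual nodes.

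Otherwise run columnsort with $a=q^2$ and $s=p'/q\le\log n$, sorting each column on its $q$ nodes by Lenzen's algorithm. In the first permutation each node receives positions from an interval of length $qs=p'$, so window routing applies. It also applies to the inverse and to the shifts. In both cases the time is $O(p+q\log n)$. \qed
\end{proof}

\subsection{Distributed selection of samples}
Consider keys with positive integer weights of total $m$, and let $c(z)$ be the weight of the keys that are at most $z$. A set of thresholds in $(0,m]$ that includes $m$ defines a sample. For each threshold, take the smallest key at which $c$ reaches it. Then reweight the sample so that $c$ is unchanged at the sampled keys.

The new function $\hat c$ satisfies $\hat c\le c$, and $\hat c(z)$ is at least every threshold that is at most $c(z)$. The \emph{regular} sample of size $s$ has thresholds $im/s$ for $1\le i\le s$, and gives $\hat c\ge c-m/s$. The \emph{geometric} sample has thresholds $1,2,4,\dots$ and $m$, and gives $\hat c\ge c/2$. For unit weights, the first takes time $O(m\log s+s)$ by Proposition~\ref{p:seq}. The second takes time $O(m)$ by repeated selection and halving.

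To sample a distributed set $X$, each node samples its part with unit weights. Each leader samples the union of the samples in its group, and the coordinator collects the results.

\begin{lemma}\label{l:sample}
For every integer $1\le y\le|X|$, the coordinator can name a key, nondecreasing in $y$, whose rank in $X$ lies in $[y,\,y+2|X|/s]$ for regular samples, or in $[y,4y]$ for geometric samples.
\end{lemma}
\begin{proof}
Let $\rho$ be the rank function of $X$. The coordinator's function $\hat c$ is at most $\rho$. It is at least $\rho-2|X|/s$ in the first case and at least $\rho/4$ in the second. Take the smallest key $z$ with $\hat c(z)\ge y$. Then $\rho(z)\ge y$. The predecessor of $z$ in $X$, if there is one, has $\hat c\le y-1$, which gives the upper bounds. \qed
\end{proof}

\subsection{Preprocessing}
A \emph{candidate set} for $I$ is a set $S_I\subseteq S$ of at most $16|I|$ keys whose ranks form an interval containing $I\cap[1,n]$. It is stored as items $(I,x)$, and all nodes know its interval of ranks. Candidate sets may overlap, but those of disjoint dyadic intervals have at most $16N$ items in total.

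\begin{lemma}\label{l:pre}
Candidate sets for all roots, with $O(p)$ items per node, can be built in $O(1)$ rounds and time $O(n/p)$.
\end{lemma}
\begin{proof}
We treat the roots that satisfy the first alternative in (\ref{e:root}). The others are treated in the same way, with the order reversed and on a second copy of the input.

Geometric sampling gives keys $u_1\ge\dots\ge u_\ell$, where $u_m$ has rank between $\min(n,4L_m)$ and $16L_m$. Broadcast them. The set $\{x:x\le u_m\}$ is a candidate set for each of our roots of depth $m$. Let $e(x)=|\{m:x\le u_m\}|$. Then $\sum_xe(x)=O(n)$, and the items for $x$ can be created in time $O(1+e(x))$ by scanning $u_1,u_2,\dots$. It remains to balance this work before doing it.

While sampling, each node has split its keys into classes with local ranks in $[2^k,2^{k+1})$. It evaluates $e$ on the smallest key of each class, and calls the result $e'(x)$ for every $x$ in that class. If $x$ has local rank $i$, then $e(x)\le e'(x)\le e(x')$, where $x'$ has local rank $\lceil i/2\rceil$. So $\sum_x e'(x)\le2\sum_x e(x)=O(n)$. Apply Lemma~\ref{l:bal} with weights $1+e'(x)$, create the items, and count the size of each set. \qed
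\end{proof}

\subsection{Algorithm and its analysis}
\begin{algorithm}
\caption{Multiple selection by scheduled sampling, with parameter $t\le\ell$}\label{a:main}
\begin{algorithmic}[1]
\State the coordinator computes and broadcasts a schedule attaining $C_t(K)$
\State build candidate sets for the active roots
\For{$t$ phases}
\State give an item of $I$ weight $j$ if $I$ is now refined to depth $j$, and $1$ if $I$ is finished
\State balance the items
\ForAll{$I$ refined to a depth $j$, in parallel}
\State take a regular sample of $S_I$ of size $64|I|/L_j$
\State replace $S_I$ by candidate sets for the active $J\subseteq I$ of depth $j$
\EndFor
\EndFor
\State sort all items and report the requested keys
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:upper}
Let $n=\Theta(p^2)$. For every rank set $K$ and every $t\ge0$, multiple selection can be solved by a deterministic comparison-based algorithm in $O(t+1)$ rounds and time $O(C_t(K)/p)$.
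\end{theorem}
\begin{proof}
We may assume $t\le\ell$, and we run Algorithm~\ref{a:main}. The coordinator learns the active intervals by summing indicator vectors of length $2^\ell$. It solves (\ref{e:dp}) in time $O(2^\ell\ell^3)$. With Lemma~\ref{l:pre}, the first two lines take $O(1)$ rounds and time $O(n/p)$.

Suppose that $I$ is refined to depth $j$. The error in Lemma~\ref{l:sample} is at most $L_j/2$. For each active $J=(\alpha,\beta]\subseteq I$ of depth $j$, the coordinator chooses keys $u$ and $u'$ whose ranks in $S$ lie in $[\alpha-L_j,\alpha]$ and $[\beta,\beta+L_j]$. If $\alpha-L_j$ is below the ranks of $S_I$, it takes $u=-\infty$. If $\beta$ is above them, it takes $u'=+\infty$.

The set $S_J=\{x\in S_I:u<x\le u'\}$ is a candidate set for $J$, and its ranks lie in $3J$. So each item of $I$ enters at most three new sets. The keys $u$ and $u'$ are monotone in $J$. Once they are broadcast, binary search finds the sets of an item in time $O(j)$. Summing the local counts between consecutive chosen keys gives the exact ranks of each $S_J$.

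The current intervals are disjoint, so their sample sizes add up to at most $64\cdot2^\ell$. Communicating samples, chosen keys and counts is therefore overhead. The remaining work of a node is linear in the weight that it holds after balancing. The node ends the phase with at most three times as many items, so this weight also pays for sending them in the next balancing step. The number of items per node stays $O(p)$.

Hence every phase takes $O(1)$ rounds. The time of all phases is $O(n/p)$ plus $O(1/p)$ times the sum of all weights. A refinement contributes at most $16j|I|$ to this sum, and a finished interval contributes at most $16t|I|\le16\ell|I|$. The sum is thus $O(C_t(K))$.

At the end there are $M\le16\sum|I|$ items, where the sum is over the finished intervals. Sort the pairs $(I,x)$ lexicographically by Lemma~\ref{l:sort}. This determines the rank in $S$ of every item. Then sort the items by these ranks together with the $r\le M$ requests, placing each request just after the items of its rank. Every request is now next to its answer. The two sorts take time $O(p+M\ell/p)=O(C_t(K)/p)$. \qed
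\end{proof}

\section{Lower bound for every rank set}
\subsection{Motivation}
A schedule spends the same effort on all of $I$, although the requested ranks may occupy a small part of it. To do better, a node would have to know which of its elements fall in that part. Our adversary prevents this by shifting the ranks by an amount that no single node can determine. It maintains a potential based on (\ref{e:dp}), which the algorithm must reduce to zero. Up to a constant factor, the reduction is paid for by the work of the algorithm.

Fix $K$ and a correct algorithm with $R$ rounds and time $T$. An execution has at most $pT$ comparisons and sends $O(pT)$ keys. By Proposition~\ref{p:seq},
\begin{equation}\label{e:ent}
n\le nH=O(pT).
\end{equation}
We want to show $C_{R+2}(K)=O(pT)$, so we may assume $pT\le n\log n$. Then no node ever holds more than $O(\sqrt n\log n)$ keys.

\subsection{Buckets and their potential}
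A \emph{bucket of level} $j$, where $10\le j\le g$, is any interval $B$ of length $L_j$. It need not be dyadic. Divide $B$ into \emph{pieces} of length $L_{5j}$. A piece is \emph{inner} if it avoids the first $L_{2j}$ and the last $L_{2j}$ points of $B$. A dyadic interval $I$ of depth $6j$ is \emph{safe} in $B$ if $3I$ lies within one inner piece. Define
\[
\Psi_t(B)=\sum_{I\text{ safe in }B}C_t(I).
\]
The next lemma chooses new buckets when the algorithm has made some of them unusable. The adversary discards usable buckets on purpose, so that the chance of reaching a given level does not depend on the position. This is what allows us to apply (\ref{e:dp}).

\begin{lemma}\label{l:thin}
Let $P\subseteq[1,n]$ be an interval and let $10\le m\le\ell$. Let $\mathcal I$ be the set of active dyadic intervals $I$ of depth $m$ with $3I\subseteq P$. Suppose that a random experiment declares each bucket $G\subseteq P$ of level $h\in[m,g]$ good or bad, and that an event $\mathcal E$ satisfies $\Pr[\mathcal E,\ G\text{ bad}]\le a_h$ for all such $G$. With additional coins one can choose a family $\mathcal F$ of disjoint good buckets in $P$, of levels in $[m,g]$, such that
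\[
\E\sum_{G\in\mathcal F}\Psi_t(G)\ge(1-5\cdot2^{-m})\Pr[\mathcal E]\sum_{I\in\mathcal I}C_{t+1}(I)-6\Big(m+\sum_{h=m}^ga_h\Big)\sum_{I\in\mathcal I}|I| .
\]
\end{lemma}
\begin{proof}
If $m>g$, then $C_{t+1}(I)\le\ell|I|<6m|I|$ and the empty family suffices. Otherwise put $\tau_{m-1}=\Pr[\mathcal E]$, and for $m\le h\le g$ put
\[
\tau_h=\min(\tau_{h-1},a_h),\qquad q_h=\tau_{h-1}-\tau_h=\max(0,\tau_{h-1}-a_h).
\]
Choose $\sigma\in\{0,\dots,N-1\}$ uniformly and independently of the experiment. The \emph{grid buckets} of level $h$ are the intervals $(\sigma+iL_h,\sigma+(i+1)L_h]$ with $i\in\mathbb Z$. The grids of different levels are nested.

Fix $\sigma$ and process the levels in increasing order. We choose each grid bucket $G\subseteq P$ of level $h$ with probability exactly $q_h$, and only when $\mathcal E$ holds, $G$ is good, and no larger grid bucket containing $G$ was chosen. By induction, these conditions hold together with probability at least
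\[
\Pr[\mathcal E]-a_h-\sum_{m\le h'<h}q_{h'}=\tau_{h-1}-a_h .
\]
Their probability is therefore at least $q_h$, and an extra coin lowers it to $q_h$.

Let $J\subseteq I\in\mathcal I$ be dyadic of depth $6h$, and let $G$ be the grid bucket of level $h$ that contains its first point. Since $h\ge m$, we have $G\subseteq3I\subseteq P$. Over the choice of $\sigma$, the probability that $J$ is not safe in $G$ is at most $2L_{2h}/L_h+3L_{6h}/L_{5h}=5\cdot2^{-h}$. Therefore
\begin{equation}\label{e:thin}
\E\sum_{G\in\mathcal F}\Psi_t(G)\ge(1-5\cdot2^{-m})\sum_{I\in\mathcal I}\sum_{h=m}^gq_hQ_h(I),
\end{equation}
where $Q_h(I)$ is the sum of $C_t(J)$ over the dyadic $J\subseteq I$ of depth $6h$.

By (\ref{e:dp}), we have $C_{t+1}(I)\le6h|I|+Q_h(I)$ for each $h\in[m,g]$, and also $C_{t+1}(I)\le6g|I|$. Add these inequalities with weights $q_h$ and $\tau_g$, whose total is $\Pr[\mathcal E]$. Since
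\[
\sum_{h=m}^ghq_h+g\tau_g=m\tau_{m-1}+\sum_{h=m}^{g-1}\tau_h\le m+\sum_{h=m}^ga_h ,
\]
we obtain $\sum_hq_hQ_h(I)\ge\Pr[\mathcal E]\,C_{t+1}(I)-6(m+\sum_ha_h)|I|$. Substituting this in (\ref{e:thin}) proves the lemma. \qed
\end{proof}

\subsection{Configurations and the hidden shift}
We identify an \emph{element} with its position in the input, so an input is an order on the elements. The \emph{history} of the first $i$ rounds consists of their comparisons and outcomes. It determines the states of all nodes, including which elements they hold.

A \emph{configuration} consists of the following.
\begin{itemize}
\item Disjoint buckets in $[1,n]$, with $|B|$ elements assigned to each bucket $B$. Every remaining element has a fixed rank outside the buckets.
\item In each bucket of level $j$, a set of $L_{2j}$ elements called \emph{shifters}. The other elements of the bucket are \emph{ordinary}.
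\item For each ordinary element $x$, a finite binary string $\mathrm{tag}(x)$.
\end{itemize}
An order \emph{conforms} to the configuration if it respects the fixed ranks, gives the elements of each bucket $B$ the ranks in $B$, and arranges the ordinary elements of each bucket in lexicographic order of their tags. Elements with equal tags may come in any order, and a shifter may take any rank in its bucket.

The configuration is \emph{valid after round} $i$ if all conforming orders have the same history of the first $i$ rounds, and after these rounds every shifter in a bucket of level $j$ is held by at most $2^j$ nodes.

Given a valid configuration, the adversary draws a conforming order for the next round. Let $V(x)$ be the set of nodes that hold $x$ at the start of this round. Draw independently:
\begin{itemize}
\item a number $\theta$, and a mask $\xi_v$ for each node $v$, all uniform in the real interval $[0,1]$;
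\item for each shifter $x$ in a bucket of level $j$, a real $\eta_x$ uniform in $[0,2^{j+1}]$;
\item for each ordinary $x$, an infinite string $\omega(x)$ of fair bits.
\end{itemize}
A shifter $x$ goes to the low end of its bucket if
\[
\eta_x<\theta+\sum_{u\in V(x)}\xi_u ,
\]
and to the high end otherwise. Shifters at the same end are ordered by input position. The ordinary elements go between the two ends, sorted by tag and then by $\omega$.

Let $Z_B$ be the number of shifters at the low end of $B$. The rank of an ordinary element of $B$ is $Z_B$ plus a function of the strings $\omega$. Every rank $y$ in an inner piece belongs to an ordinary element, which we denote by $x_y$.

The \emph{view} of a node $v$ consists of all strings $\omega$, the sum $\theta+\xi_v$, the masks $\xi_u$ with $u\ne v$, and the numbers $\eta_x$ with $v\in V(x)$. It determines the order of the elements held by $v$. Hence it determines all comparisons that $v$ makes and all messages that $v$ sends in this round.

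\begin{lemma}\label{l:hide}
For each bucket $B$ of level $j$ in the configuration, there is an event $\mathcal E_B$ of probability at least $1-3\cdot2^{-j}$ with the following property. Let $v$ be any node. For the ordinary elements $x$ of $B$, let $Y(x)\ge0$ be random variables determined by the view of $v$. Then
\[
\sum_{P\text{ inner piece of }B}|P|\max_{y\in P}\E\big[\ind_{\mathcal E_B}Y(x_y)\big]\le3\sum_x\E\,Y(x).
\]
\end{lemma}
\begin{proof}
Given the view of $v$, the number $\theta$ is uniform on the real interval
\[
U_v=[0,1]\cap[\theta+\xi_v-1,\ \theta+\xi_v].
\]
The length $|U_v|$ is at least $\min(\theta,1-\theta)$.

For a shifter $x$ of $B$ that $v$ does not hold, let $b_x=\eta_x-\sum_{u\in V(x)}\xi_u$. This shifter goes low exactly when $b_x<\theta$. Given the view, $\theta$ and the numbers $b_x$ are independent. Each $b_x$ is uniform on an interval of length $2^{j+1}$, which contains $[0,1]$ because $|V(x)|\le2^j$.

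Extend the view by revealing, for each such $x$, whether $b_x$ is below, inside or above $U_v$. Let $A_v$ be the number inside. Given the extended view, these $A_v$ numbers and $\theta$ are independent and uniform on $U_v$. By symmetry, the number of them below $\theta$ is uniform on $\{0,\dots,A_v\}$. The sides of all other shifters of $B$ are determined. So $Z_B$, and with it the rank of each ordinary element of $B$, is conditionally uniform on $A_v+1$ consecutive integers.

Let $\mathcal E_B$ be the event that $A_v\ge L_{5j}$ for all nodes $v$. Since $L_{2j}\ge L_{5j}\ge n^{9/10}$, no node holds more than half of the shifters of $B$. Fix the masks and any $\theta\in[2^{-j},1-2^{-j}]$. Then $A_v$ is binomial, with mean at least
\[
\tfrac12L_{2j}\cdot2^{-j}\cdot2^{-j-1}=\tfrac14L_{4j}\ge2L_{5j}.
\]
By the Chernoff bound and a union bound,
\[
\Pr[\neg\mathcal E_B]\le2\cdot2^{-j}+p\exp(-L_{5j}/4)\le3\cdot2^{-j}.
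\]

Now fix $v$. Let $\Gamma_x$ be the interval of the $A_v+1$ possible ranks of $x$, given the extended view. The event $\mathcal E_B$ implies $A_v\ge L_{5j}$, and the extended view determines whether this inequality holds. Conditioning on it, we get for every $y\in P$
\[
\E\big[\ind_{\mathcal E_B}Y(x_y)\big]\le\sum_x\E\left[Y(x)\,\ind[A_v\ge L_{5j}]\,\frac{\ind[\Gamma_x\cap P\ne\emptyset]}{A_v+1}\right].
\]
The pieces that meet $\Gamma_x$ have total length at most $A_v+1+2L_{5j}$. When $A_v\ge L_{5j}$, this is at most $3(A_v+1)$. Multiply by $|P|$ and sum over $P$. \qed
\end{proof}

\subsection{Analysis of one round}
Run the round on the order just drawn. Let $W$ be the number of comparisons made plus the number of keys sent in this round. Let $c_v(x)$ be the number of copies of $x$ that $v$ sends.

For ordinary $x$, consider the comparisons that $v$ makes in this round between $x$ and other ordinary elements $x'$ with the same bucket and tag. For each of them, take the first position at which $\omega(x)$ and $\omega(x')$ differ. Let $d_v(x)$ be the largest of these positions, or $0$ if there are none. Put $d(x)=\max_vd_v(x)$.

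\begin{lemma}\label{l:bits}
$\E\sum_v\sum_xd_v(x)\le4\,\E W$.
\end{lemma}
\begin{proof}
Fix $v$ and all random choices except the strings. Simulate $v$ alone, exposing bits only when they are needed. Only comparisons of the kind just described need any bits. For such a comparison, scan the two strings until they differ. At each position where a new bit is exposed, the scan stops with conditional probability $1/2$. So a comparison exposes at most four new bits in expectation, whatever happened before it. In the end exactly $d_v(x)$ bits of $\omega(x)$ are exposed. Now sum over $v$. \qed
\end{proof}

Let $B$ have level $j$, and let $6j\le h\le g$. An \emph{$h$-cell} is a maximal set of ordinary elements of $B$ that share their tag and the first $\lfloor h/4\rfloor$ bits of $\omega$. Its ranks are consecutive. An ordinary element $x$ of $B$ is \emph{$h$-spoiled} if at least one of the following holds:
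\begin{enumerate}
\item[(a)] $|\mathrm{tag}(x)|>h/4$;
\item[(b)] $|\mathrm{tag}(x)|\le h/4$, and $x$ is among the first $L_h$ or the last $L_h$ elements of its $h$-cell;
\item[(c)] $d(x)>h/4$;
\item[(d)] $|V(x)|+\sum_vc_v(x)>2^h$.
\end{enumerate}
A bucket $G$ of level $h$ within an inner piece of $B$ is \emph{good} if at most half of the elements with ranks in $G$ are $h$-spoiled. Otherwise it is bad.

\begin{lemma}\label{l:valid}
Any family of disjoint good buckets is the family of buckets of a configuration that is valid after this round. Its history is that of the drawn order, and its tags have total length at most $\sum_xd(x)$.
\end{lemma}
\begin{proof}
Assign to each chosen $G$, of level $h$, the elements whose ranks in the drawn order lie in $G$. Take $L_{2h}\le L_h/2$ of them that are not $h$-spoiled as its shifters. Since (d) fails for them, each is now held by at most $2^h$ nodes. For every other element $x$ of $G$, let the new tag be the first $d(x)$ bits of $\omega(x)$. Fix the ranks of all remaining elements as in the drawn order.

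The algorithm is deterministic. It therefore suffices to show that every order conforming to the new configuration agrees with the drawn order on all pairs compared so far. This is clear unless both elements lie in the same new bucket $G$.

Some element of $G$ satisfies neither (a) nor (b), so $G$ lies within one $h$-cell. Any two elements of $G$ were thus ordinary, with the same old bucket and tag. The old configuration allowed both of their relative orders, so they were not compared in an earlier round.

Suppose that $x$ and $x'$ in $G$ were compared in this round. Their strings first differ at a position greater than $h/4$. Both satisfy (c), so neither is a new shifter. Both new tags include that position, so the tags enforce the outcome of the comparison. \qed
\end{proof}

For a configuration, let $\Lambda$ be the total length of its tags, and let
\[
D=\sum_B\ \sum_{I\text{ active and safe in }B}\mathrm{depth}(I)\,|I| .
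\]

\begin{lemma}\label{l:round}
Consider a valid configuration whose levels are all at least $j_0\ge10$. The adversary can produce a random configuration, valid after the next round, with the following properties. Each new bucket lies in an old one and has at least six times its level. The expected total length of the new tags is at most $4\,\E W$. Finally,
\[
\E\sum_{G\text{ new}}\Psi_t(G)\ge(1-4\cdot2^{-j_0})\sum_{B\text{ old}}\Psi_{t+1}(B)-O\big(D+\Lambda+\E W+2^{-j_0}pT\big).
\]
\end{lemma}
\begin{proof}
Let $B$ be an old bucket of level $j$. For an inner piece $P$ of $B$ and $6j\le h\le g$, put
\[
a_h(P)=2\max_{y\in P}\Pr[\mathcal E_B,\ x_y\text{ is $h$-spoiled}].
\]
By Markov's inequality, $\Pr[\mathcal E_B,\ G\text{ bad}]\le a_h(P)$ for every $G\subseteq P$ of level $h$. Apply Lemma~\ref{l:thin} to each such $P$, with $m=6j$ and $\mathcal E=\mathcal E_B$. Then apply Lemma~\ref{l:valid} to the union of all the chosen families. The first claim is immediate, and the second follows from Lemma~\ref{l:bits}.

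We have $(1-5\cdot2^{-6j})(1-3\cdot2^{-j})\ge1-4\cdot2^{-j_0}$. The terms subtracted in Lemma~\ref{l:thin} add up to at most
\begin{equation}\label{e:loss}
6D+6\sum_B\sum_h\sum_P|P|\,a_h(P).
\end{equation}
The indicator that $x$ is $h$-spoiled is at most $Y_{0,h}(x)+\sum_{v=1}^pY_{v,h}(x)$, where
\begin{align*}
Y_{0,h}(x)&=\ind[\text{(a) or (b) holds}]+2^{-h}|V(x)|,\\
Y_{v,h}(x)&=\ind[d_v(x)>h/4]+2^{-h}c_v(x).
\end{align*}
The variable $Y_{v,h}(x)$ is determined by the view of $v$, and $Y_{0,h}(x)$ is determined by the view of any node. Applying Lemma~\ref{l:hide} to each term separately gives
\[
\sum_P|P|\,a_h(P)\le6\sum_x\E\Big[Y_{0,h}(x)+\sum_{v=1}^pY_{v,h}(x)\Big],
\]
where $x$ ranges over the ordinary elements of $B$. We sum the expectations over $h\ge6j$ and over all $B$.
\begin{itemize}
\item Condition (a) holds for at most $4|\mathrm{tag}(x)|$ values of $h$. It contributes at most $4\Lambda$.
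\item At most $2^{h/2+1}$ of the $h$-cells of $B$ have a tag of length at most $h/4$. So (b) holds for at most $4N2^{-h/2}$ elements of $B$. The sum over $h\ge6j$ is $O(2^{-2j}|B|)$, and the sum over all buckets is $O(2^{-j_0}n)$.
\item We have $\sum_x|V(x)|=O(n+pT)$. So the terms $2^{-h}|V(x)|$ contribute $O(2^{-j_0}(n+pT))$.
\item We have $\sum_hY_{v,h}(x)\le4d_v(x)+c_v(x)$. By Lemma~\ref{l:bits}, these terms contribute $O(\E W)$.
\end{itemize}
Together with (\ref{e:ent}), this bounds (\ref{e:loss}) as claimed. \qed
\end{proof}

\subsection{Analysis of all rounds}
\begin{lemma}\label{l:init}
There is a configuration, valid after round $0$ and with empty tags, such that $\sum_B\Psi_R(B)\ge C_{R+2}(K)/72-O(n)$.
\end{lemma}
\begin{proof}
By (\ref{e:rootsum}), the roots of depth greater than $\ell-10$ contribute $O(n)$ to $C_{R+2}(K)$. Every other root $I$ satisfies $3I\subseteq[1,n]$. Let $P_I$ be $I$ extended by $|I|/2$ on each side. Using (\ref{e:root}), each $y\in P_I$ satisfies
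\[
|I|/2\le\min(y,n+1-y)\le5|I| .
\]
So $y$ lies in intervals $P_I$ for roots of at most four depths, and hence in at most $36$ of them. Greedy coloring from left to right divides the intervals $P_I$ into $36$ classes of disjoint intervals. Keep the class with the largest sum of $C_{R+2}(I)$.

Apply Lemma~\ref{l:thin} to each $P_I$ in this class, with $m=\mathrm{depth}(I)+10$, with all buckets good and with $\Pr[\mathcal E]=1$. By (\ref{e:dp}), the values $C_{R+1}(J)$ for the $J\subseteq I$ of depth $m$ add up to at least $C_{R+2}(I)-m|I|$. Some outcome therefore gives buckets in $P_I$ whose values $\Psi_R$ add up to at least $C_{R+2}(I)/2-O(m|I|)$. Sum over the class and use (\ref{e:rootsum}).

Assign elements and shifters arbitrarily. No comparison has been made and each element is held by one node, so the configuration is valid. \qed
\end{proof}

\begin{theorem}\label{t:lower}
Let $n=\Theta(p^2)$ and let $K$ be any nonempty rank set. If a deterministic comparison-based algorithm solves multiple selection for $K$ in $R$ rounds and time $T$, then $T=\Omega(C_{R+2}(K)/p)$. Consequently, Algorithm~\ref{a:main} with $t=\min(R+2,\ell)$ solves it in $O(R)$ rounds and time $O(T)$. The constants do not depend on $K$ or $R$.
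\end{theorem}
\begin{proof}
Start from Lemma~\ref{l:init}. In round $i$ apply Lemma~\ref{l:round} with $t=R-i$ and $j_0=10\cdot6^{i-1}$. Write $D_i$, $\Lambda_i$ and $W_i$ for the quantities in this application. Let $\Phi_i=\sum_B\Psi_{R-i}(B)$, summed over the buckets present after round $i$.

After round $R$, no bucket contains a rank $k\in K$. Otherwise two conforming orders would place different shifters at rank $k$, yet have the same history and hence the same output. Thus $\Phi_R=0$.

Over all rounds, the factors $1-4\cdot2^{-j_0}$ have product at least $1/2$, and the numbers $2^{-j_0}$ have sum less than $1$. Taking expectations and iterating Lemma~\ref{l:round}, we obtain
\[
\Phi_0=O\Big(pT+\sum_{i=1}^R\E[D_i+\Lambda_i+W_i]\Big).
\]
All orders drawn from round $i$ onwards have the same history of the first $i$ rounds. So $\sum_iW_i$ counts operations of a single execution, and it is $O(pT)$. Also $\Lambda_1=0$ and $\E\Lambda_{i+1}\le4\,\E W_i$.

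It remains to bound $\sum_iD_i$. Fix a rank $y$, and consider the active safe intervals that contain $y$ in the various rounds. There is at most one per round, and their depths grow at least sixfold. Their depths therefore add up to at most twice the largest depth of an active interval containing $y$. Summing over $y$ gives $\sum_iD_i\le2\sum_jw(j)$. This is $O(pT)$ by Lemma~\ref{l:w} and (\ref{e:ent}).

Hence $\Phi_0=O(pT)$, and Lemma~\ref{l:init} gives $C_{R+2}(K)=O(pT)$. The statement about Algorithm~\ref{a:main} follows from Theorem~\ref{t:upper}. \qed
\end{proof}

\section{Trade-off between time and number of rounds}
We now evaluate $C_t(K)$ in terms of $r$ and $H$. In this section $r\le n$ is any upper bound on $|K|$, and $\lambda=1+\log(r+1)\ge H$.

\subsection{Upper bound}
Let $0=d_0<d_1<\dots<d_t<\ell\le d_{t+1}$ be integers. For $i=0,\dots,t-1$, refine to depth $d_{i+1}$ every current interval of smaller depth. Then finish all intervals. After $i$ steps the current intervals are disjoint, active and of depth at least $d_i$, so their total length is at most $w(d_i)$. Therefore
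\begin{equation}\label{e:unif}
C_t(K)\le n+\sum_{i=0}^td_{i+1}\,w(d_i).
\end{equation}

\begin{theorem}\label{t:trade}
Let $n=\Theta(p^2)$ and $\phi\ge2$. For every set $K$ of at most $r$ ranks, Algorithm~\ref{a:main} with a suitable $t$ takes time $O(\phi nH/p)$ and
\[
O\big(\log^*_{r+\phi}n+\log_\phi(\lambda/H)\big)
\]
rounds.
\end{theorem}
\begin{proof}
We may round $\phi$ up to an integer. Put $d_1=64\phi\lceil H\rceil$, and for $i\ge1$ put
\[
d_{i+1}=\begin{cases}\phi d_i&\text{if }d_i<2\lambda,\\ \lceil2^{d_i/4}\rceil&\text{otherwise.}\end{cases}
\]
Stop at the first term that is at least $\ell$.

The term $i=0$ of (\ref{e:unif}) is $O(\phi nH)$. A step of the first kind costs $\phi d_iw(d_i)\le2\phi\sum_{d_i/2<j\le d_i}w(j)$. These ranges of $j$ are disjoint, so by Lemma~\ref{l:w} all such steps cost $O(\phi nH)$. In a step of the second kind we have $w(d_i)\le rN2^{-d_i}\le N2^{-d_i/2}$. The step costs at most $2N2^{-d_i/4}$, and these costs add up to $O(n)$.

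There are at most $\log_\phi(\lambda/H)$ steps of the first kind. After them, the current depth $d$ is at least $64$ and at least $\log(r+\phi)$. Two steps of the second kind raise it to at least $2^{2^{d/4}/4}\ge2^{d^2}\ge(r+\phi)^d$. So there are $O(\log^*_{r+\phi}n)$ of these steps. Theorem~\ref{t:upper} completes the proof. \qed
\end{proof}

Taking $\phi=2(\lambda/H)^\varepsilon$ and $\phi=2$ gives the following bounds.

\begin{corollary}\label{c:two}
For $n=\Theta(p^2)$, Algorithm~\ref{a:main} solves multiple selection
\begin{enumerate}
\item in $O(\log^*_{r+1}n)$ rounds and time $O(\frac npH^{1-\varepsilon}\log^\varepsilon(r+1))$, for each fixed $0<\varepsilon<1$;
\item in $O(\log^*_{r+1}n+\log\log(r+1))$ rounds and time $O(nH/p)$.
\end{enumerate}
\end{corollary}
The first statement has the round bound of \cite{Now}. Its time bound is smaller by a factor of order $(\lambda/H)^{1-\varepsilon}$, which can be as large as $\log^{1-\varepsilon}n$.

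\subsection{A hard rank set}
The hard sets resemble a Cantor set. Half of the remaining ranks drop out each time the depth doubles, so an algorithm that skips several doublings wastes most of its work.

\begin{theorem}\label{t:tight}
Let $n=\Theta(p^2)$ and $1\le r\le n$. There is a set $K$ of at most $r$ ranks such that, for every $\phi\ge2$, every deterministic comparison-based algorithm for $K$ with time $O(\phi nH(K)/p)$ needs
\[
\Omega\big(\log^*_{r+\phi}n+\log_\phi\lambda\big)
\]
rounds.
\end{theorem}
\begin{proof}
The \emph{address} of $(aL_j,(a+1)L_j]$ is the $j$-bit binary expansion of $a$. The interval $I_0=(N/8,N/4]$, with address $001$, is a root. Let $F=\max(4,\min(\ell,\lfloor\log r\rfloor))$, so that $F=\Theta(\lambda)$. Let $K$ consist of the right endpoints of the intervals of depth $F$ whose address begins with $001$ and has zeros in positions $4,8,16,\dots$. Then $1\le|K|\le2^{F-4}\le r$, and
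\[
\frac N{4j}\le w(j)\le\frac N{2j}\quad(3\le j\le F),\qquad w(j)=2^{F-j}w(F)\quad(F\le j\le\ell).
\]
Inequality (\ref{e:unif}) with the depths $4,8,16,\dots$ gives a schedule of cost $O(n\log F)$. By Theorem~\ref{t:upper} and Proposition~\ref{p:seq}, it follows that $H=O(\log F)$.

Suppose that an algorithm with the stated time has $R$ rounds. By Theorem~\ref{t:lower}, $C_{R+2}(I_0)\le c\phi N\log F$ for some constant $c\ge1$. Any two active intervals of equal depth are translates of each other, together with the ranks of $K$ inside them. So some optimal schedule treats them alike. Hence there are depths $3=d_0<\dots<d_s\le d_{s+1}=\ell$ with $s\le R+2$ and
\begin{equation}\label{e:hard}
\sum_{i=0}^sd_{i+1}w(d_i)\le c\phi N\log F .
\end{equation}

Let $u\le R+3$ be the first index with $d_u\ge F$, and put $\rho_i=d_{i+1}/d_i$. By (\ref{e:hard}), $\sum_{i<u}\rho_i\le4c\phi\log F$. For $a=8c\phi$ we have $\log\rho_i\le\log a+\rho_i/a$. Thus
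\[
\log(F/3)\le\sum_{i<u}\log\rho_i\le u\log a+\tfrac12\log F .
\]
Since $R\ge1$, this gives $R=\Omega(\log_\phi\lambda)$.

For the other term, let $b=r+\phi$. We have $w(d_i)\ge N2^{-d_i}$, so (\ref{e:hard}) gives $d_{i+1}\le c\phi(\log F)2^{d_i}\le b^{O(d_i)}$. For $k$ above a constant, $d_i\le b\uparrow\uparrow k$ therefore implies $d_{i+1}\le b\uparrow\uparrow(k+2)$. As $d_{s+1}=\ell=\Theta(\log n)$, we get $\log^*_bn\le2R+O(1)$. \qed
\end{proof}

For $\phi=2$ this matches the second statement of Corollary~\ref{c:two}. In particular, for $r=n^{\Omega(1)}$ the worst case is $\Theta(\log\log n)$ rounds.

\section{Summary}
For deterministic comparison-based multiple selection with $n=\Theta(p^2)$, the recurrence (\ref{e:dp}) describes the trade-off between time and rounds for every rank set, up to constant factors in both. Regular sampling attains this trade-off once the sample sizes follow the rank set. Within $O(\log^*_{r+1}n)$ rounds it comes within a factor $O(\log^\varepsilon(r+1))$ of the entropy bound. Removing this last factor costs $\Theta(\log^*_{r+1}n+\log\log(r+1))$ rounds in the worst case.

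We have not optimized the constant factor in the number of rounds. The lower bound uses determinism, because the adversary must know which nodes hold each element before it draws the next order. It also uses the fact that keys are only compared. It makes no claim about randomized algorithms, or about algorithms that inspect the bits of the keys.

\end{document}
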